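# The Minimax Regret of Contextual Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual online learning to rank (LTR), an agent shows $K$ of $L$ items in each of $T$ rounds. Items have $d$ features, which may react to earlier feedback. The best known regret bound in the cascade model is $\tilde O(d\sqrt T)$. We prove that, once $T$ is polynomially large, the minimax regret is
$$\tilde\Theta\big(\min\{L/K,\,d\}^{1/4}\sqrt{dT}\big)$$
for both linear and logistic attraction, and we attain it in polynomial time. With scalar relevance feedback the rate is $\sqrt K$ times larger. For linear attraction, we also obtain regret $\tilde O(d^{3/4}\sqrt T)$, up to lower-order terms, in every known click model in which examination is observed. The algorithms accept any Gaussian prior, and its misspecification enters the leading term through a fourth root.

## 1 INTRODUCTION

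A ranking system learns from the lists it shows. It sees feedback only on the items that a user examines, so it relies on features to generalize across items and queries. These features are rarely fixed in advance. Candidate generators are retrained on past clicks, and users change their queries in response to what they were shown.

Azizi et al. (2023) studied how to rank in this setting without a correct prior. For Thompson sampling they give Bayes regret bounds of $\tilde O(Kd^{3/2}\sqrt T)$ in a linear model. In a logistic model their bounds are $\tilde O(Kd^{3/2}\sqrt T/\kappa)$ and $\tilde O(K\sqrt{dLT})$, where $\kappa$ is the smallest slope of the link. They ask for a contextual lower bound, for prior-dependent bounds, and for results on other click models.

Optimistic algorithms have since reached $\tilde O(d\sqrt T)$ (Liu et al., 2023). The familiar $\Omega(d\sqrt T)$ lower bound, however, needs exponentially many items. It does not say how hard it is to rank a catalog of realistic size.

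We answer this question. Our contributions are the following.

- In Section 3.1 we introduce *replay regression*, an online estimator for censored, adaptively collected data. It does not need to know the examination probabilities (Theorem 1).
- In Sections 3.2 and 3.3 we give polynomial-time algorithms with leading regret term $\tilde O(\min\{L/K,d\}^{1/4}\sqrt{dT})$ in the linear and generalized linear cascade models (Theorems 2 and 3). This improves on $d\sqrt T$ by a factor between $d^{1/4}$ and $d^{1/2}$. The bounds are prior-dependent and extend to scalar feedback.
- In Section 3.4 we obtain the rate $d^{3/4}\sqrt T$ for arbitrary examination rules and arbitrary bounded rewards, with no monotonicity or smoothness condition (Theorem 4).
- In Section 3.5 we prove matching lower bounds (Theorem 5).

## 2 SETTING

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The notation $\tilde O$ hides powers of logarithms of $d,L,T,S$. For a set $A$ of items and numbers $v_i$, let $v(A)=\sum_{i\in A}v_i$.

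There is an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le S$. In round $t$, the environment reveals features $x_{i,t}$ with $\|x_{i,t}\|\le1$ for $i\in[L]$. They may depend on $\theta$ and on all earlier lists and feedback. Item $i$ has attraction $\nu_{i,t}=\mu(x_{i,t}^\top\theta)\in[0,1]$ for a known link $\mu$.

Given the past and the features, the outcomes $Y_{i,t}\in[0,1]$ have means $\nu_{i,t}$. They are independent of each other and of the agent's randomization. We drop the index $t$ when it is clear. There are three feedback models.

- **Cascade.** Outcomes are Bernoulli. The agent shows an ordered list $A$ of $K$ items and sees the outcomes up to the first click. The mean reward is $r(A)=1-\prod_{i\in A}(1-\nu_i)$.
- **Scalar.** The agent shows $K$ items and sees all their outcomes. The mean reward is $r(A)=\nu(A)$.
- **General.** Outcomes are Bernoulli and there are finitely many actions. Each is a known randomized procedure that examines at most $K$ distinct items, choosing each one using the outcomes seen so far. It pays a reward in $[0,1]$ determined by those outcomes and its own randomness. The agent sees the examined items and their outcomes in order.

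The reward scale is $B=K$ in the scalar model and $B=1$ otherwise. The regret is
$$\mathcal R(T)=\mathbf E\sum_{t=1}^T\Big(\max_A r_t(A)-r_t(A_t)\Big).$$
We write $\mathbf E_t$ for the expectation given the past and the features of round $t$.

The agent holds a prior $\mathcal N(\theta_0,\Sigma_0)$ and a bound $M\ge\|\theta-\theta_0\|^2_{\Sigma_0^{-1}}$ on its misspecification. Let $\Gamma=\min\{L/K,d\}$ in the first two models and $\Gamma=d$ in the general model. Define
$$\iota=5\log(4dLT),\qquad \gamma=\sqrt\Gamma+\log\det(I+K^2T^2\Sigma_0),\qquad R=2M+40(\gamma+\iota),$$
$$\eta=\sqrt{\Gamma R/\gamma},\qquad \beta=8\iota^2\sqrt\eta,\qquad \varepsilon=\iota^3(\Gamma\gamma R)^{1/4}\sqrt{B/T}.$$
Note that $1\le\eta\le R$. The *default prior* $\theta_0=0$, $\Sigma_0=S^2I$ allows $M=1$ and gives $\gamma,R=\tilde O(d)$.

## 3 REPLAY REGRESSION FOR LTR

### 3.1 The Estimator

Let $\hat\theta_t$ and $V_t$ be the estimate and the precision matrix after round $t$, and let $e_t=\hat\theta_t-\theta$. In round $t$, the estimator receives for each item an offset $f_i$ and a vector $\phi_i$ with $\|\phi_i\|\le1$. They should satisfy
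$$|\nu_i-f_i-\phi_i^\top\theta|\le|\phi_i^\top e_{t-1}|/R.\tag{1}$$
For the identity link we take $f_i=0$ and $\phi_i=x_i$.

Let $\hat\nu_i$ be $f_i+\phi_i^\top\hat\theta_{t-1}$ clipped to $[0,1]$, and let $w_i=\|\phi_i\|_{V_{t-1}^{-1}}$. The ranking algorithm supplies weights $\sigma_i$, and we put $z_i=\phi_i/\sigma_i$ and $a_i=w_i^2/\sigma_i^2$. It then records some of the observed outcomes as $y_i=(Y_i-f_i)/\sigma_i$. We require:

- **(W1)** $\sigma_i^2\ge\hat\nu_i(1-\hat\nu_i)+2\sqrt R\,w_i+1/(KT)$.
- **(W2)** The decision to record an outcome is made before its value is seen, and the recorded $a_i$ of a round sum to at most $1/R$.

**Algorithm 1: Replay regression.** Start from $\hat\theta_0=\theta_0$ and $V_0=\Sigma_0^{-1}$. After round $t$:

1. Set $G_t=\sum z_iz_i^\top$ and $V_t=V_{t-1}+G_t$, summing over the recorded items.
2. Define the gradient step $F_t(\vartheta)=\vartheta+\eta V_{t-1}^{-1}\sum z_i(y_i-z_i^\top\vartheta)$. Let $F_{s,k}=F_s\circ\cdots\circ F_k$.
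3. Let $\mathcal C_t$ be the polyhedron of all $\vartheta$ such that
$$|\phi_{i,s}^\top(\vartheta-F_{s,k}(\vartheta))|\le2\iota\sqrt\eta\,w_{i,s}\qquad\text{for all } i\text{ and }1\le s\le k\le t.$$
4. Let $\hat\theta_t$ minimize $\mathcal L_t(\vartheta)=\|\vartheta-\theta_0\|_{V_0}^2+\sum(y-z^\top\vartheta)^2$ over $\mathcal C_t$, summing over all records so far. If $\mathcal C_t$ is empty, keep $\hat\theta_{t-1}$.

The map $F_{s,k}$ replays the data backward in time, from round $k$ to round $s$. It uses only noise drawn after the features of round $s$ were chosen. The true parameter therefore passes these tests at a tolerance well below the usual $\sqrt R\,w_{i,s}$.

**Algorithm 1 Analysis:** Let $\bar G_t=\mathbf E_tG_t$. This matrix depends on the examination probabilities and is unknown to the agent.

**Theorem 1 (Estimation).** *Assume (W1) and (W2). There is an event of probability at least $1-1/(LT)$ on which the following holds, provided (1) holds in every round. For all $t$, $\|e_t\|^2_{V_t}\le R$. Moreover, there are vectors $b_t$ with $\|b_t\|^2_{V_{t-1}}\le\iota^2R$ such that*
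$$|\phi_{i,t}^\top e_{t-1}|\le\beta w_{i,t}+|\phi_{i,t}^\top b_t|\ \text{ for all }i,t,\qquad\sum_{t=1}^T\|b_t\|^2_{\bar G_t}\le\iota^3R/\eta .$$

The proof is in Appendix A. Optimism handles the first error term at a cost of about $\sqrt{\eta dT}$. Randomized exploration handles the second at a cost of about $\sqrt{\Gamma dT/\eta}$. Our choice of $\eta$ balances the two.

### 3.2 Linear Contextual LTR

We explore with the following routine. Its inputs are an index $U$ on actions, positive semidefinite matrices $\Psi(A)$, and a starting matrix $\Lambda_0$.

**Design$(U,\Psi,\Lambda_0)$.**

1. Let $\hat A$ maximize $U$, and set $s(A)=\sqrt{1+(U(\hat A)-U(A))/\varepsilon}$.
2. Start from $\Lambda=\Lambda_0$. While some $A$ has $\operatorname{tr}(\Lambda^+\Psi(A))>s(A)^2$, add $\Psi(A)/s(A)^2$ to $\Lambda$. Call the selected actions $A_1,\dots,A_m$.
3. Return the following distribution $\pi$. Pick $A$ uniformly from $\hat A,A_1,\dots,A_m$, keep it with probability $s(A)^{-2}$, and otherwise use $\hat A$.

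**Algorithm 2: Linear LTR.** Let $H=\iota B$. In each round set
$$W=\sqrt R\max_{|A|=K}w(A),\qquad\sigma_i^2=\hat\nu_i+2\sqrt R\,w_i\max\{1,W\}+1/K.$$
Choose a set of $K$ items by the first rule that applies.

1. *Wide round:* if $W^2>H$, maximize $w(A)$.
2. *Saturated round:* if some $A$ has $\hat\nu(A)>3H$, choose it.
3. *Regular round:* with probability $1/(2KT)$, choose a uniformly random set. Otherwise sample from Design with
$$U(A)=\hat\nu(A)+2\beta w(A),\qquad\Psi(A)=\sum_{i\in A}\Psi_i,\qquad\Lambda_0=\frac1{LT}\sum_{i=1}^L\Psi_i.$$
If $\Gamma=d$, use $\Psi_i=z_iz_i^\top$. Otherwise give each item its own block of $n_i=\lceil K\sigma_i^2/(6H)\rceil$ coordinates, and let $\Psi_i$ project onto that block.

Show the set in uniformly random order, and pass all observed outcomes to Algorithm 1.

**Algorithm 2 Analysis:** Every search over sets maximizes a sum of item scores, so it is a sort. A round takes polynomially many arithmetic operations and one convex quadratic program with $O(LT^2)$ constraints.

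**Theorem 2 (Algorithm 2 Regret).** *In the cascade and scalar models with the identity link,*
$$\mathcal R(T)\lesssim\iota^3(\Gamma\gamma R)^{1/4}\sqrt{BT}+\iota B\gamma R.$$
*With the default prior, this is $\tilde O(\Gamma^{1/4}\sqrt{BdT}+Bd^2)$.*

The proof is in Appendix B. In the cascade model, neither term grows polynomially with $K$. A concentrated prior reduces $\gamma$. Misspecification enters the leading term as $M^{1/4}$, compared with $M^{1/2}$ in the usual ellipsoidal analysis.

### 3.3 Generalized Linear Contextual LTR

**Assumption 1 (Link).** The link satisfies $|\mu''|\le\mu'\le1$ on $\mathbb R$, and $\mu'\ge\kappa>0$ on $[-S,S]$.

The Sigmoid function satisfies this assumption. We linearize the link with the help of a coarse pilot estimate. Let $\tilde R=4\sqrt{d\iota}/\kappa+2S$.

**Algorithm 3: GLM LTR.** In each round:

1. From the pilot data, compute $\tilde V=I+\sum xx^\top$ and a minimizer $\tilde\theta$ of the convex function $\sum\big(\int_0^{x^\top\vartheta}\mu-Yx^\top\vartheta\big)$ over $\|\vartheta\|\le S$.
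2. If some item has $\tilde R\|x_i\|_{\tilde V^{-1}}>1/(2R)$, show it first and add its outcome to the pilot data. Algorithm 1 receives no items in this round.
3. Otherwise let $u_i$ be the point nearest to $x_i^\top\hat\theta_{t-1}$ in the interval $x_i^\top\tilde\theta\pm1/(2R)$. Run a round of Algorithm 2 with $\phi_i=\mu'(u_i)x_i$ and $f_i=\mu(u_i)-\mu'(u_i)u_i$.

**Theorem 3 (Algorithm 3 Regret).** *Under Assumption 1, the bound of Theorem 2 holds with an additional term $O(Bd\iota R^2\tilde R^2)$. With the default prior,*
$$\mathcal R(T)=\tilde O\big(\Gamma^{1/4}\sqrt{BdT}+B(d^4/\kappa^2+d^3S^2)\big).$$

The proof is in Appendix B. The slope $\kappa$ appears only in a term that is polylogarithmic in $T$.

### 3.4 General Click Models

The general model includes cascades with arbitrary constraints on the list. It includes the dependent click and position-based models when the position parameters are known and examination is observed. It also includes influence maximization with edge-level feedback and normalized reward.

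Let $\tau=C_1\eta\gamma R$. Here and below, $C_1$ and $C_2$ are sufficiently large universal constants.

**Algorithm 4: General LTR.** In each round:

1. Set $\sigma_i^2=\hat\nu_i(1-\hat\nu_i)+2\sqrt R\,w_i+2Rw_i^2+1/(KT)$.
2. In a run of an action, the *crossing item* is the first one that takes the running sum of the $a_i$ above $1/\tau$. The *core* consists of the items before it, or of all examined items if there is no crossing. Let $g_0=1$ if there is a crossing, and $g_0=\tau\sum_{\rm core}a_i$ otherwise.
3. Under the attractions $\hat\nu$, compute for each action its mean reward $\hat r(A)$, and
$$q(A)=\hat{\mathbf E}g_0,\qquad\hat G(A)=\hat{\mathbf E}\sum_{\rm core}z_iz_i^\top,\qquad\rho(A)=C_2\Big(\beta\sqrt{q(A)/\tau}+q(A)+\tfrac1T\Big).$$
4. Play from Design$(\hat r+\rho,\ \hat G,\ V_{t-1}/(\tau T))$. Record the core and the crossing item.

**Theorem 4 (Algorithm 4 Regret).** *In the general model with the identity link,*
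$$\mathcal R(T)\lesssim\iota^3(d\gamma R)^{1/4}\sqrt T+\eta\gamma^2R.$$
*With the default prior, this is $\tilde O(d^{3/4}\sqrt T+d^{7/2})$.*

The proof is in Appendix C. Planning in the general model can be hard even when $\nu$ is known, and we make no running-time claim for Algorithm 4.

### 3.5 Lower Bound

**Theorem 5 (Lower Bound).** *There are universal constants $c,C>0$ with the following property. Let $d\ge2$, $L\ge2K$ and $T\ge Cd^3$. Take the identity link with $S\ge1$, or the Sigmoid link with $S\ge2+2\log(2K)$. In both the cascade and the scalar model, every algorithm has an instance on which*
$$\mathcal R(T)\ge c\,\Gamma^{1/4}\sqrt{BdT}.$$

The proof is in Appendix D. Under these conditions, Theorems 2, 3 and 5 show that **the minimax regret is $\tilde\Theta(\min\{L/K,d\}^{1/4}\sqrt{BdT})$**. For the identity link this holds once $T\ge CBd^3$. For the Sigmoid link it holds once $T$ exceeds a polynomial in $d,B,S,1/\kappa$. Since the cascade model is a general model, the exponent $3/4$ in Theorem 4 cannot be improved.

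## 4 RELATED WORK

**Cascading bandits:** Kveton et al. (2015) introduced the problem, and Zong et al. (2016) and Li et al. (2016) added features. Vial et al. (2022) identified attractions of order $1/K$ as the hard case. They used variance weights to obtain $\tilde O(\sqrt{d(d+K)T})$. Liu et al. (2023) obtained $\tilde O(d\sqrt T)$ for triggered arms under smoothness conditions, and Liu et al. (2025) obtained this leading term for logistic links. Takemura et al. (2021) proved $\tilde O(d\sqrt{KT}+dK)$ for scalar feedback.

**Adaptive features:** For $K=1$ and features fixed in advance, the rate is $\tilde\Theta(\sqrt{dT})$ (Chu et al., 2011). The closest work to ours is Jin (2026), who found the rate $\min\{L,d\}^{1/4}\sqrt{dT}$ for $K=1$ with adaptive features and Gaussian noise. The algorithms there aggregate exponentially many experts, and do not address lists, censoring, unknown variances or nonlinear links. Our upper bounds use a different method. Our lower bound adapts Jin's hidden-arm construction and transfers it to clicks.

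**Related techniques:** Backward gradient passes appear in reverse experience replay (Kowshik et al., 2021). Their predictable weights are those of online debiasing (Deshpande et al., 2018). We use them as constraints, and combine them with the dyadic decomposition of Rademacher and Menshov. Weights that mix variance and uncertainty follow Zhou and Gu (2022). Design is a matrix version of the reweighted designs of Foster et al. (2020) and Zhu et al. (2022). The Hellinger change of measure in Appendix C is in the style of Foster et al. (2021).

## 5 CONCLUSION

We determined, up to logarithmic factors, the minimax regret of contextual ranking with cascade and scalar feedback, for linear and logistic attraction. We also showed that the rate $d^{3/4}\sqrt T$ extends to arbitrary known click models with observed examination.

We do not claim that the additive terms or the dependence on $M$ are optimal, and the algorithms need a bound on $M$. The lower bound uses features that depend on $\theta$ and on past feedback, so it does not apply to features fixed in advance. Models with hidden examination remain to be treated.

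## A REPLAY REGRESSION PROOFS

By (W2), $\operatorname{tr}(V_{t-1}^{-1}G_t)\le1$, so this trace is at most $2\log(\det V_t/\det V_{t-1})$. There are at most $KT$ records, and (W1) gives $\|z\|^2\le KT$ for each. Together with (W1), this yields
$$\sum_t\operatorname{tr}(V_{t-1}^{-1}G_t)\le2\gamma,\qquad \frac{\sqrt{a_i}}{\sigma_i}\le\frac1{2\sqrt R}.\tag{2}$$

Call round $t$ *valid* if (1) holds and $\|e_{t-1}\|^2_{V_{t-1}}\le R$. Validity is determined before the agent acts. In a valid round,
$$|\nu_i-\hat\nu_i|\le2|\phi_i^\top e_{t-1}|\le2\sqrt R\,w_i,\tag{3}$$
and so $\operatorname{Var}Y_i\le\nu_i(1-\nu_i)\le\sigma_i^2$.

For each record write $y-z^\top\theta=\xi+c$, where $\xi=(Y-\nu)/\sigma$. Order the records as they are observed. In valid rounds, conditionally on everything before the outcome,
$$\mathbf E\xi=0,\qquad\mathbf E\xi^2\le1,\qquad|\xi|\le1/\sigma .$$
By (1) we also have $c^2\le a/R$. Hence $\sum c^2\le2\gamma/R\le1$ over the valid rounds.

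Let $P_t=I-\eta V_{t-1}^{-1}G_t$ and $P_{s,k}=P_s\cdots P_k$, with $P_{s,s-1}=I$. Unrolling the replay gives
$$F_{s,k}(\vartheta)-\theta=P_{s,k}(\vartheta-\theta)+\zeta_{s,k},\qquad\zeta_{s,k}=\sum_{t=s}^k\eta P_{s,t-1}V_{t-1}^{-1}\sum_{\text{round }t}z(\xi+c).\tag{4}$$

Put $D_t=\eta V_{t-1}^{-1/2}G_tV_{t-1}^{-1/2}$ and $Q_t=V_t^{-1/2}P_t^\top V_{t-1}^{1/2}$. Since $\operatorname{tr}D_t\le\eta/R\le1$ and $V_t\succeq V_{t-1}$,
$$Q_t^\top Q_t\preceq(I-D_t)^2\preceq I-D_t,\qquad Q_k\cdots Q_s=V_k^{-1/2}P_{s,k}^\top V_{s-1}^{1/2}.\tag{5}$$
In particular, $\|P_{s,k}v\|_{V_{s-1}}\le\|v\|_{V_k}$.

The product $P_{s,k}$ depends on the future of round $s$, so we cannot exchange $G_s$ and $\bar G_s$ by conditioning. The first lemma makes this exchange at a logarithmic cost.

**Lemma 6 (Decoupling).** *With probability at least $1-T^2/(e^\iota-1)$, for all $k\le T$ and all $v$,*
$$\sum_{s\le k}\|P_{s,k}v\|^2_{\bar G_s}\le\frac\iota\eta\|v\|^2_{V_k}.$$

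*Proof.* Let $\bar D_t=\mathbf E_tD_t$. Define $X_0=0$, $N_t=X_{t-1}+\bar D_t$ and $X_t=Q_tN_tQ_t^\top$. By (5),
$$X_k=\eta V_k^{-1/2}\Big(\sum_{s\le k}P_{s,k}^\top\bar G_sP_{s,k}\Big)V_k^{-1/2}.$$

Let $\psi(x)=e^x-1$. It is convex and vanishes at zero, so $\psi(u^\top N_tu)\le u^\top\psi(N_t)u$ whenever $\|u\|\le1$. Apply this with $u=Q_t^\top v$ and sum over an orthonormal eigenbasis of $X_t$. Since $\psi(N_t)\succeq0$,
$$\operatorname{tr}\psi(X_t)\le\operatorname{tr}\big(\psi(N_t)Q_t^\top Q_t\big)\le\operatorname{tr}\big(\psi(N_t)(I-D_t)\big).$$
The matrix $N_t$ is fixed under $\mathbf E_t$. Therefore
$$\mathbf E_t\operatorname{tr}\psi(X_t)\le\operatorname{tr}\psi(N_t)-\operatorname{tr}(e^{N_t}\bar D_t)+\operatorname{tr}\bar D_t\le\operatorname{tr}\psi(X_{t-1})+1.$$
The last step is the tangent inequality at $N_t$ for the convex function $\operatorname{tr}\exp$.

Thus $\mathbf E\operatorname{tr}\psi(X_k)\le T$. Markov's inequality gives $\mathbf P(\|X_k\|>\iota)\le T/(e^\iota-1)$, and we take a union bound over $k$. ∎

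**Lemma 7 (Replay Noise).** *With probability at least $1-2LT^2e^{-\iota}$, we have $|\phi_{i,s}^\top\zeta_{s,k}|\le2\iota\sqrt\eta\,w_{i,s}$ for all $i$ and all $s\le k$ such that rounds $1,\dots,k$ are valid.*

*Proof.* Fix $i,s,k$ with $w=w_{i,s}>0$. Let $r_{s-1}=V_{s-1}^{-1/2}\phi_{i,s}/w$ and $r_t=Q_tr_{t-1}$. The vector $u_t=\sqrt\eta\,V_{t-1}^{-1/2}r_{t-1}$ is determined before the feedback of round $t$. By (4),
$$\frac{\phi_{i,s}^\top\zeta_{s,k}}{\sqrt\eta\,w}=\sum(u_t^\top z)(\xi+c),$$
where the sum is over the records of rounds $s,\dots,k$. By (5),
$$\sum(u_t^\top z)^2=\sum_tr_{t-1}^\top D_tr_{t-1}\le\sum_t\big(\|r_{t-1}\|^2-\|r_t\|^2\big)\le1.$$

By (2), $|u_t^\top z\,\xi|\le\sqrt{\eta/R}\le1$. So by (T1), the process $\exp\sum(\pm u_t^\top z\,\xi-(u_t^\top z)^2)$, restricted to valid rounds, is a supermartingale. Except with probability $2e^{-\iota}$, the terms with $\xi$ therefore sum to at most $\iota+1$ in absolute value. The terms with $c$ contribute at most $1$ by Cauchy–Schwarz. Finally $\iota+2\le2\iota$, and we take a union bound. ∎

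Let $J=\lceil\log_2T\rceil$, so that $J+2\le\iota$. For $0\le j\le J$, the *level-$j$ grid* consists of $T$ and the multiples of $2^j$ in $[0,T]$.

**Lemma 8 (Movement).** *Outside the failure event of Lemma 7 and a further event of probability at most $(T+J+1)e^{-\iota}$, the following holds if (1) holds in every round. For all $t$, $\theta\in\mathcal C_t$ and $\|e_t\|^2_{V_t}\le R$. Moreover, each level-$j$ grid $t_0<t_1<\cdots$ satisfies*
$$\sum_l\|\hat\theta_{t_l}-\hat\theta_{t_{l-1}}\|^2_{V_{t_{l-1}}}\le R.$$

*Proof.* **An auxiliary ridge estimator.** Fix a starting time $s$ and number the later records by $n$. Let $\vartheta_n$ minimize, without constraints, $\frac12\|\vartheta-\hat\theta_s\|^2_{V_s}$ plus the squared loss of the first $n$ records. The quadratic part of this objective has matrix $\Lambda_n=\frac12V_s+\sum zz^\top$. Let $Z_n$ be the squared loss of $\theta$ on these records minus the minimum value. Then
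$$\|\vartheta_n-\theta\|^2_{\Lambda_n}=\tfrac12\|e_s\|_{V_s}^2+Z_n.\tag{6}$$

For record $n$, put $h=\|z\|^2_{\Lambda_{n-1}^{-1}}$, $\delta=z^\top(\theta-\vartheta_{n-1})$ and $\delta'=\delta/(1+h)$. We have $h\le2a\le1$. The minimum value increases by $(\xi+c+\delta)^2/(1+h)$. Hence
$$Z_n-Z_{n-1}=\frac{h(\xi+c)^2-2(\xi+c)\delta-\delta^2}{1+h}\le\omega_n-\frac{\delta'^2}2+4c^2,$$
where $\omega_n=2h\xi^2-2\xi\delta'$.

Call the record *tame* if its round is valid and $\|\vartheta_{n-1}-\theta\|^2_{\Lambda_{n-1}}\le R$. For a tame record, (2) gives $2h\xi^2\le1$ and $|\xi\delta'|\le1$. Its conditional moments satisfy $\mathbf E\omega_n\le2h$ and $\mathbf E\omega_n^2\le4h+8\delta'^2$. By (T1),
$$\mathbf E\exp\big((\omega_n-\delta'^2/2-3h)/16\big)\le1.$$
Recall that $\sum h\le4\gamma$ and $\sum c^2\le1$. Except with probability $e^{-\iota}$, all partial sums of $Z_n-Z_{n-1}$ over tame records are thus at most
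$$12\gamma+16\iota+4\le R/2-M.\tag{7}$$
We impose (7) for each of the $T$ starting times. We also impose it for each of the $J+1$ grids, restarting the auxiliary estimator at every grid point and summing the increments across blocks.

**A deterministic inequality.** Suppose $\theta\in\mathcal C_t$ and $0=t_0<\dots<t_m=t$. Let $\ell_l$ be the squared loss on block $l$, and let $Z^{(l)}$ be the final value of $Z$ on that block. Write $\Delta_l=\|\hat\theta_{t_l}-\hat\theta_{t_{l-1}}\|^2_{V_{t_{l-1}}}$.

The sets $\mathcal C_s$ are convex and decreasing. Optimality of $\hat\theta_{t_{l-1}}$ and the definition of $Z^{(l)}$ give
$$\mathcal L_{t_l}(\hat\theta_{t_l})-\mathcal L_{t_{l-1}}(\hat\theta_{t_{l-1}})\ge\Delta_l+\ell_l(\hat\theta_{t_l})\ge\tfrac12\Delta_l+\ell_l(\theta)-Z^{(l)}.$$
Sum over $l$ and use $\mathcal L_t(\theta)\ge\mathcal L_t(\hat\theta_t)+\|e_t\|^2_{V_t}$. We obtain
$$\tfrac12\sum_l\Delta_l+\|e_t\|^2_{V_t}\le M+\sum_lZ^{(l)}.\tag{8}$$

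**Induction.** We have $\|e_0\|_{V_0}^2\le M$. Suppose $\|e_s\|^2_{V_s}\le R$ for all $s<t$. Then rounds $1,\dots,t$ are valid, so $\theta\in\mathcal C_t$ by Lemma 7 and (4).

For any starting time $s<t$, (6), (7) and induction on $n$ show that every record up to round $t$ is tame. Now (8) with a single block gives $\|e_t\|^2_{V_t}\le R/2$, which completes the induction. The bound for each grid then follows from (7) and (8). ∎

**Proof of Theorem 1.** The three failure probabilities total at most $8LT^2e^{-\iota}\le1/(LT)$. We work outside these events. The constraints defining $\mathcal C_t$, together with (4) and Lemma 7, give
$$|\phi_{i,s}^\top(I-P_{s,k})e_t|\le4\iota\sqrt\eta\,w_{i,s}\qquad(s-1\le k\le t).\tag{9}$$

Fix $s$. Let $k_{-1}=s-1$ and $k_j=\min\{T,2^j\lceil s/2^j\rceil\}$ for $0\le j\le J$, so that $k_J=T$. Define
$$b_s=P_{s,T}e_T+\sum_{j=-1}^{J-1}P_{s,k_j}(e_{k_j}-e_{k_{j+1}}).$$
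Telescoping gives
$$e_{s-1}-b_s=\sum_{j=-1}^{J-1}(P_{s,k_j}-P_{s,k_{j+1}})e_{k_{j+1}}.$$
By (9), each summand has inner product at most $8\iota\sqrt\eta\,w_{i,s}$ with $\phi_{i,s}$ in absolute value. This proves the itemwise bound.

By (5) and Lemma 8, each of the $J+2$ terms of $b_s$ has $V_{s-1}$-norm at most $\sqrt R$. Hence $\|b_s\|^2_{V_{s-1}}\le\iota^2R$.

It remains to show that, for each of these terms, the squared $\bar G_s$-norms sum over $s$ to at most $\iota R/\eta$.

- For $P_{s,T}e_T$, this is Lemma 6.
- For $j=-1$, use $\bar G_s\preceq V_{s-1}/R$ and Lemma 8 at level $0$.
- For $j\ge0$, consider a block $(t_{l-1},t_l]$ of the level-$j$ grid. All $s$ in it have $k_j=t_l$. They also share the vector $e_{k_j}-e_{k_{j+1}}$, which is either zero or $e_{t_l}-e_{t_{l+1}}$. Apply Lemma 6 with $k=t_l$, and sum over the blocks using Lemma 8.

Cauchy–Schwarz now gives $\sum_s\|b_s\|_{\bar G_s}^2\le(J+2)^2\iota R/\eta\le\iota^3R/\eta$. ∎

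## B LINEAR AND GENERALIZED LINEAR PROOFS

**Lemma 9 (Design).** *Suppose $\Psi(A)\preceq LT\Lambda_0$ for all $A$, and $\operatorname{rank}\Lambda_0\le D$ with $D\in\{d,3L\}$. Then Design stops with $m+1\lesssim D\iota$, and for all $A$,*
$$\operatorname{tr}(\Lambda^+\Psi(A))\le s(A)^2,\qquad\Lambda\preceq\Lambda_0+(m+1)\mathbf E_\pi\Psi.$$
*If, in addition, $E\ge0$ and functions $v,\rho$ satisfy $U-2\rho-sE\le v\le U+sE$ on all actions, then*
$$\max v-\mathbf E_\pi v\le3\varepsilon+E^2/\varepsilon+2\mathbf E_\pi\rho.$$

*Proof.* Each step at least doubles the determinant on the range of $\Lambda_0$, because $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. So $2^m\le(1+mLT)^D$, which bounds $m$. The first display follows from the stopping rule and the definition of $\pi$.

That definition also gives $\mathbf E_\pi(s^2-1)\le1$. Since $U=U(\hat A)-\varepsilon(s^2-1)$,
$$\max v\le U(\hat A)+\varepsilon+\frac{E^2}{4\varepsilon},\qquad\mathbf E_\pi v\ge U(\hat A)-\varepsilon-\sqrt2E-2\mathbf E_\pi\rho.$$
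Subtract, and use $\sqrt2E\le\varepsilon+E^2/(2\varepsilon)$. ∎

Let $\chi_t=\operatorname{tr}(V_{t-1}^{-1}\bar G_t)$. By (2), $\mathbf E\sum_t\chi_t\le2\gamma$. In the regret proofs, we bound the conditional expected regret of each round pathwise on the event of Theorem 1. The complement of that event contributes at most $1$.

**Proof of Theorem 2.** Condition (W1) is immediate. Condition (W2) holds because
$$a(A)\le\frac{w(A)}{2\sqrt R\max\{1,W\}}\le\frac1{2R}.$$

Let $A^*$ consist of the $K$ most attractive items. We use three facts.

1. The regret of $A$ is at most $\nu(A^*)-\nu(A)$. To see this, swap the items of $A\setminus A^*$ for those of $A^*\setminus A$ one at a time.
2. If $\nu(A)\ge H$, we are in the cascade model, and the regret of $A$ is at most $e^{-\iota}$.
3. If $\nu(A)\le5H$, each item of $A$ is observed with probability at least $1/(10\iota)$. In the scalar model this is trivial. In the cascade model, the random order makes this probability
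$$\int_0^1\prod_{j\in A\setminus\{i\}}(1-u\nu_j)\,du\ge\int_0^1(1-5\iota u)_+\,du=\frac1{10\iota}.$$

*Wide rounds.* By fact 2, we need only count the rounds in which the chosen set has $\nu(A)\le H$. In such a round, (3) gives
$$\sum_{i\in A}\sigma_i^2\le H+2W+2W^2+1\le6W^2.$$
By Cauchy–Schwarz, $a(A)\ge w(A)^2/(6W^2)=1/(6R)$. Fact 3 then gives $\chi_t\ge1/(60\iota R)$. These rounds cost $O(\iota B\gamma R)$ in expectation.

*Saturated rounds.* Here $\nu(A)\ge3H-2W\ge H$, so fact 2 applies.

*Regular rounds.* Every set of $K$ items now has $\nu(A)\le5H$ and $\sum_{i\in A}\sigma_i^2\le6H$. Covering the catalog by $\lceil L/K\rceil$ such sets gives $\sum_in_i\le3L$. So Lemma 9 applies with $D=d$ if $\Gamma=d$, and with $D=3L$ otherwise.

Let $p_i$ be the probability that item $i$ is shown. Fact 3 gives $\sum_ip_iz_iz_i^\top\preceq10\iota\bar G_t$. The final design matrix is $\Lambda=\sum_i\lambda_i\Psi_i$, where
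$$\lambda_i\le\frac1{LT}+(m+1)\pi(i\in A)\le2(m+1)p_i.$$

Fix $A$ and any vector $b$. If $\Gamma=d$, then
$$\Big(\sum_{i\in A}|\phi_i^\top b|\Big)^2\le6H\sum_{i\in A}(z_i^\top b)^2\le6Hs(A)^2\sum_i\lambda_i(z_i^\top b)^2.$$
Otherwise the stopping rule reads $\sum_{i\in A}n_i/\lambda_i\le s(A)^2$, and so
$$\Big(\sum_{i\in A}|\phi_i^\top b|\Big)^2\le\Big(\sum_{i\in A}\frac{\sigma_i^2}{\lambda_i}\Big)\sum_i\lambda_i(z_i^\top b)^2\le\frac{6H}Ks(A)^2\sum_i\lambda_i(z_i^\top b)^2.$$
In both cases, the right side is $\lesssim s(A)^2\iota^3B\Gamma\|b\|^2_{\bar G_t}$.

By (3) and Theorem 1, we may apply Lemma 9 with $v(A)=\nu(A)$, $\rho(A)=2\beta w(A)$ and $E^2\lesssim\iota^3B\Gamma\|b_t\|_{\bar G_t}^2$. Moreover,
$$\mathbf E_\pi w(A)\le\sqrt{6H\,\mathbf E_\pi a(A)}\lesssim\iota\sqrt{B\chi_t}.$$
The uniformly random sets cost at most $1$ in total. By fact 1, the remaining regret of the regular rounds is
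$$\lesssim\varepsilon T+\frac{\iota^6B\Gamma R}{\eta\varepsilon}+\iota^3\sqrt{\eta B\gamma T}.$$
Each of these three terms equals $\iota^3(\Gamma\gamma R)^{1/4}\sqrt{BT}$. ∎

**Proof of Theorem 3.** Let $\Delta=\tilde\theta-\theta$, and let $N=\sum x(Y-\nu)$ over the pilot data. Optimality of $\tilde\theta$ and $\mu'\ge\kappa$ give $\frac\kappa2\|\Delta\|^2_{\tilde V-I}\le N^\top\Delta$. Also $\|\Delta\|^2\le2S\|\Delta\|_{\tilde V}$. By (T2), except with probability $e^{-\iota}$, at all times
$$\|\Delta\|_{\tilde V}\le2\|N\|_{\tilde V^{-1}}/\kappa+2S\le\tilde R.$$

On this event, the interval in step 3 contains $x_i^\top\theta$. So $\delta=x_i^\top\theta-u_i$ satisfies both $|\delta|\le1/R$ and $|\delta|\le|x_i^\top e_{t-1}|$. Since $|\mu''|\le\mu'$,
$$|\nu_i-f_i-\phi_i^\top\theta|\le\mu'(u_i)\big(e^{|\delta|}-1-|\delta|\big)\le\mu'(u_i)\delta^2\le|\phi_i^\top e_{t-1}|/R.$$
This is (1), so the proof of Theorem 2 applies to these rounds.

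The values $\|x\|^2_{\tilde V^{-1}}$ of the pilot items sum to at most $2d\log(1+T)\le2d\iota$, and each exceeds $(2R\tilde R)^{-2}$. So there are at most $8d\iota R^2\tilde R^2$ pilot rounds, and each costs at most $B$. ∎

## C GENERAL CLICK MODEL PROOFS

**Proof of Theorem 4.** The weights satisfy (W1) and give $a_i\le1/(2R)$. Since $\tau\ge2R$, (W2) holds as well.

Fix a valid round and an action $A$. Write $e=e_{t-1}$, $V=V_{t-1}$, $q=q(A)$ and $\Delta_i=\nu_i-\hat\nu_i$.

**Two kinds of items.** Call item $i$ *settled* if $\hat\nu_i(1-\hat\nu_i)\ge\frac34\sigma_i^2$. Then (3) gives $|\Delta_i|\le\sigma_i^2/4$, so $\nu_i(1-\nu_i)\ge\sigma_i^2/2$. By (T3) and (3),
$$\mathrm{kl}(\hat\nu_i,\nu_i)\le8(z_i^\top e)^2\le8Ra_i.$$

For an unsettled item, put $\omega=\sqrt R\,w_i$, so that $|\Delta_i|\le\min\{1,2\omega\}$. If $\omega>1/(KT)$, then $\sigma_i^2<12\omega+8\omega^2$, and hence $Ra_i\ge\min\{1,\omega\}/20$. In either case,
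$$|\Delta_i|\le40Ra_i+2/(KT).$$

**Change of measure.** Truncate the run just before the outcome of the crossing item, and include the procedure's own randomness in it. Let $\hat{\mathbf P}$ and $\mathbf P$ be the laws of the truncated run under $\hat\nu$ and $\nu$. Let $\mathbf P'$ use $\nu$ on settled items and $\hat\nu$ on the others.

The chain rule and $\sum_{\rm core}a_i\le g_0/\tau$ give
$$k:=\mathrm{KL}(\hat{\mathbf P}\|\mathbf P')\le8\|e\|^2_{\hat G(A)}\le8Rq/\tau.$$
By (T3), $\mathbf E'g_0\le2q+2k\lesssim q$. Coupling the outcomes one at a time gives
$$\mathrm{TV}(\mathbf P',\mathbf P)\le\mathbf E'\sum_{\rm unsettled\ core}|\Delta_i|\lesssim Rq/\tau+1/T.$$

The truncated run determines the reward unless there is a crossing, which has $\hat{\mathbf P}$-probability at most $q$. Pinsker's inequality therefore gives
$$|r(A)-\hat r(A)|\lesssim\|e\|_{\hat G(A)}+q+1/T.\tag{10}$$
By (T3), every function $g$ of the truncated run with values in $[0,1]$ satisfies
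$$\hat{\mathbf E}g\le2\mathbf E'g+2k\le2\mathbf Eg+C(Rq/\tau+1/T).\tag{11}$$

Let $G(A)$ be the true expectation of the recorded matrix under $A$, so that $\bar G_t=\mathbf E_\pi G(A)$. Let $\chi(A)=\operatorname{tr}(V^{-1}G(A))$. Apply (11) to $g_0$, for which $\mathbf Eg_0\le\tau\chi(A)$. For large $C_1$, the term $CRq/\tau$ is at most $q/2$. Thus
$$q(A)\lesssim\tau\chi(A)+1/T.\tag{12}$$

For any $b$ with $\|b\|_V^2\le\iota^2R$, the sum $\sum_{\rm core}(z_i^\top b)^2$ lies in $[0,\iota^2R/\tau]$. So (11) and (12) give
$$\|b\|^2_{\hat G(A)}\lesssim\|b\|^2_{G(A)}+\frac{\iota^2R}\tau\Big(R\chi(A)+\frac1T\Big).\tag{13}$$

**Regret.** Theorem 1 and the triangle inequality give
$$\|e\|_{\hat G(A)}\le\beta\sqrt{q(A)/\tau}+\|b_t\|_{\hat G(A)}.$$
Since $\hat G(A)\preceq V/\tau=T\Lambda_0$, Lemma 9 applies with $D=d$. In particular, $\|b_t\|_{\hat G(A)}\le s(A)\|b_t\|_\Lambda$.

By (10), the last hypothesis of Lemma 9 holds for $v=r$ and $E_t=C_2\|b_t\|_\Lambda$. The bound on $\Lambda$ and (13) give
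$$E_t^2\lesssim d\iota\Big(\|b_t\|^2_{\bar G_t}+\frac{\iota^2R}\tau\Big(R\chi_t+\frac1T\Big)\Big).$$
On the event of Theorem 1, the expected sum of these terms is $\lesssim d\iota^4R/\eta$, by the choice of $\tau$.

By (12) and Cauchy–Schwarz, the expected sum of $\mathbf E_\pi\rho$ is $\lesssim\beta\sqrt{\gamma T}+\tau\gamma$. Altogether,
$$\mathcal R(T)\lesssim\varepsilon T+\frac{d\iota^4R}{\eta\varepsilon}+\beta\sqrt{\gamma T}+\tau\gamma,$$
which is the stated bound. ∎

## D LOWER BOUND PROOFS

**Proof of Theorem 5.** Let $n=d-1$, $p=B/K$ and $\lambda=(5BT)^{-1/2}$. Let $N=\min\{\lfloor L/K\rfloor,n\}$ if this is at least a large constant $N_0$, and let $N=2$ otherwise. In both cases $N\gtrsim\Gamma$.

Split the items into $N$ groups, each of size at least $K$. Draw $\varphi\sim\mathcal N(0,I_n)$. In each round, group $i$ has a vector $v_i$ and a signal $y_i=\lambda v_i^\top\varphi$.

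We first study a Gaussian game. Each examined item is independently *active* with probability $p$. An active item discloses a draw from $\mathcal N(y_i,1)$, and its outcome is $1$ exactly when that draw is positive. An inactive item has outcome $0$. Outcomes therefore have mean $p\Phi(y_i)$, where $\Phi$ is the normal distribution function. A round has at most $B$ active items in expectation.

Let $\Delta=\lambda N^{1/4}\sqrt n$. We choose the vectors so that, in every round and at every position,
$$\mathbf E\big[\max_iy_i-y_{\rm shown}\big]\gtrsim\Delta,\qquad\mathbf E\max_iy_i^4\lesssim\Delta^4.\tag{14}$$

**Two groups.** In each round, draw $v_1=-v_2$ afresh and uniformly from the sphere of radius $\sqrt n$. The posterior of $\varphi$ is a Gaussian $\mathcal N(u,\Sigma)$ with
$$\mathbf E\operatorname{tr}\Sigma^{-1}\le n+\lambda^2BTn=6n/5.$$
Since $\operatorname{tr}\Sigma\ge n^2/\operatorname{tr}\Sigma^{-1}$, Jensen's inequality gives $\mathbf E\operatorname{tr}\Sigma\ge5n/6$. Hence $\mathbf E\|u\|^2\le n/6$. The expected gap is at least
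$$\lambda\sqrt{2/\pi}\,\big(\mathbf E\|\varphi\|-\mathbf E\|u\|\big)\ge\lambda\sqrt{2/\pi}\,\big(\sqrt{2n/\pi}-\sqrt{n/6}\big).$$
The fourth moment is $3\lambda^4n^2$. This proves (14).

**Many groups.** We hide one good group, following Jin (2026). Let $\alpha^4=c_0N/n^2$ for a small constant $c_0$. We fix $c_0$ first and then take $N_0\ge1/c_0$ large, so that $1/n\le\alpha^2\le1/2$.

Use phases of $\lceil\alpha^2T\rceil\le2\alpha^2T$ rounds. At the start of a phase, let the posterior be $\mathcal N(u,\Sigma)$ with $\Sigma\preceq I$. Draw $J$ uniformly from $[N]$ and set
$$v_J=\alpha(\varphi-u)+(I-\alpha^2\Sigma)^{1/2}g,\qquad g\sim\mathcal N(0,I).$$
The other $v_i$ are independent standard Gaussians. Keep these vectors throughout the phase, and disclose $J$ at its end. The posterior is then Gaussian again.

Given the earlier information, the matrix $\mathbf V=(v_1,\dots,v_N)$ is standard Gaussian and independent of $J$. Each disclosure adds at most $2\alpha^2I$ to the precision, and there are at most $\alpha^{-2}$ completed phases. By (T4),
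$$\mathbf E\operatorname{tr}\Sigma^{-1}\le n+2n+5n\lambda^2BT=4n.$$
It follows that
$$\mathbf Ey_J=\lambda\alpha\,\mathbf E\operatorname{tr}\Sigma\ge\lambda\alpha n/4.$$

Gaussian moment bounds give $(\mathbf Ey_J^2)^{1/2}\le\lambda(\sqrt3\alpha n+\sqrt n)\le3\lambda\alpha n$. They also give $\mathbf Ey_J^4\lesssim(\lambda\alpha n)^4$ and $\mathbf E\sum_{i\ne J}y_i^4\le9N\lambda^4n^2$. This proves the second part of (14).

Given $\mathbf V$ and $J=j$, we can write $\varphi=\varphi_0+\alpha\Sigma v_j$ with $\varphi_0\sim\mathcal N(u,\Sigma-\alpha^2\Sigma^2)$. Let $\mathbf P_j$ be the joint law of $\varphi_0$ and the play in this phase. Let $\mathbf P_0$ be the law when the shift $\alpha\Sigma v_j$ is removed. If $T_i$ counts the active observations of group $i$, then
$$\frac1N\sum_j\mathrm{KL}(\mathbf P_0\|\mathbf P_j)=\frac{\lambda^2\alpha^2}{2N}\sum_i\mathbf E_0[T_i]\sum_j(v_i^\top\Sigma v_j)^2\le\frac{\alpha^4\|\mathbf V\|^4}{5N}.$$
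By (T4), the right side has expectation $O(c_0)$.

By Pinsker's inequality, a given position in a given round shows group $J$ with probability at most $1/N+O(\sqrt{c_0})\le24^{-2}$. Cauchy–Schwarz and the Gaussian maximal inequality now give
$$\mathbf Ey_{\rm shown}\le\frac{3\lambda\alpha n}{24}+\lambda\sqrt{2n\log N}\le\frac3{16}\lambda\alpha n.$$
The last step holds for large $N_0$, because $\alpha n=(c_0N)^{1/4}\sqrt n$. The expected gap is therefore at least $\lambda\alpha n/16\gtrsim\Delta$, which completes (14).

**From Gaussians to clicks.** Let $Z\ge0$ be the average of $\max_iy_i-y_{\rm shown}$ over all rounds and positions. By (14) and the Paley–Zygmund inequality, $\mathbf P(Z\ge c_1\Delta)\ge c_1$ for a constant $c_1>0$ that does not depend on $N_0$.

Call the game *bounded* as long as $\|\varphi\|\le C_0\sqrt n$ and all vectors so far have norm at most $2\sqrt n$. The first condition fails with probability at most $C_0^{-2}$. The second never fails with two groups. With many groups it fails with probability at most $N(n+1)e^{-n/2}$. For large $C_0$ and $N_0$, the total is at most $c_1/4$. While the game is bounded, $T\ge Cd^3$ gives $|y_i|\le2C_0\lambda n\le1/2$.

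Choose $u_0$ and $a$ so that $f(y)=\mu(u_0+ay)$ has $f(0)=p/2$ and $f'(0)=p/\sqrt{2\pi}$. For the identity link, $u_0=p/2$ and $a=p/\sqrt{2\pi}$. For the Sigmoid link, $|u_0|\le\log(2K)$ and $a=\sqrt{2/\pi}/(1-p/2)$. In both cases, for $|y|\le1/2$,
$$p/5\le f(y)\le3p/4,\qquad f'(y)\gtrsim p,\qquad|f(y)-p\Phi(y)|\lesssim py^2.$$

Modify the game as follows while it is bounded. Draw each outcome with mean $f(y)$. Then draw the activity flag and the Gaussian variable from their original conditional law given that outcome. By (T3), each examined item adds $O(py^4)$ to the divergence of the original game from the modified one. The total divergence is thus $\lesssim BT\Delta^4\lesssim d^3/T$. For large $C$, Pinsker's inequality shows that the modified game stays bounded and has $Z\ge c_1\Delta$ with probability at least $c_1/2$.

While bounded, the modified game is a legal instance, with
$$x=\frac1{\sqrt2}\Big(1,\frac{v_i}{2\sqrt n}\Big),\qquad\theta=\sqrt2\,\big(u_0,\ 2a\lambda\sqrt n\,\varphi\big).$$
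Indeed, $\|x\|\le1$ and $\|\theta\|\le\sqrt2(|u_0|+a/2)\le S$. The environment draws the auxiliary variables privately. If a vector is too long, it switches to zero features. If $\varphi$ is too long, it uses $\theta=0$.

The best group contains at least $K$ items. In the cascade model, any list has total attraction at most $3/4$, so every partial derivative of the reward is at least $1/4$. In both models, the regret on the event above is therefore
$$\gtrsim pKTZ\gtrsim BT\Delta\gtrsim\Gamma^{1/4}\sqrt{BdT}.$$
Regret is nonnegative elsewhere. Averaging over $\varphi$ gives a fixed $\theta$ with the stated bound. ∎

## E TECHNICAL TOOLS

**(T1)** If $|X|\le1$, then $\mathbf Ee^X\le\exp(\mathbf EX+\mathbf EX^2)$. A nonnegative supermartingale that starts at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$ (Ville's inequality).

**(T2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let the $x_n$ be predictable, the $\xi_n$ conditionally $1$-sub-Gaussian, and $\tilde V_n=I+\sum_{j\le n}x_jx_j^\top$. With probability at least $1-e^{-\iota}$, for all $n$,
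$$\Big\|\sum_{j\le n}x_j\xi_j\Big\|^2_{\tilde V_n^{-1}}\le\log\det\tilde V_n+2\iota.$$

**(T3)** Bernoulli laws satisfy $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. For laws $P,Q$ and a function $0\le g\le1$,
$$\big(\sqrt{\mathbf E_Pg}-\sqrt{\mathbf E_Qg}\big)^2\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(P\|Q).$$
The first inequality is the triangle inequality in $L^2$.

**(T4)** The operator norm of an $n\times N$ standard Gaussian matrix $\mathbf V$ has mean at most $\sqrt n+\sqrt N$ and is $1$-sub-Gaussian about its mean. For $N\le n$, it follows that $\mathbf E\|\mathbf V\|^2\le5n$ and $\mathbf E\|\mathbf V\|^4\lesssim n^2$.
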